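# Confidence bands for time-heterogeneous panel slopes: the exact requirement on panel length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study simultaneous inference on the path of slopes in a linear panel whose slopes vary freely over time and whose outcome and regressors both contain interactive effects. The errors are independent across the $n$ units and serially dependent over the $T$ periods. Zhu (2017) obtained asymptotically exact confidence bands when the factors are strong and $T\asymp n^\xi$ with $6/7<\xi<2$. We construct an estimator with the same first-order behavior by using distant periods as proxies and instruments. It does not use the number of factors and needs no lower bound on the loadings, provided that no short stretch of time carries much of any factor. Consider Zhu's model, with exponential-type tails, nondegenerate variances and mixing coefficients $O(\exp(-t^\gamma))$, and let $\log T=n^{o(1)}$. Our band is then exact and has width $O_P(\sqrt{\log T/n})$ whenever $T/(\log n)^{1/\gamma}\to\infty$. When this condition fails, no interval that is valid throughout the model shrinks at a polynomial rate throughout it, even for one slope and with strong factors. If mixing is replaced by a fourth-moment bound and autocovariances of order $t^{-\lambda}$, $\lambda>1$, the boundary for $T\asymp n^\xi$ is $\xi=1/(2\lambda)$.

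Key words: time-varying coefficients, interactive fixed effects, weak factors, short panels, multiplier bootstrap

## 1 Introduction

A large cross section allows a regression slope to be estimated separately at every date. To say whether the slope has changed, and when, one needs a confidence band that covers its whole path. The task is harder when unobserved common shocks move both the outcome and the regressors. We consider

$$
y_{i,t}=x_{i,t}'\beta_t+\alpha_{i,t}+u_{i,t},\qquad x_{i,t}=Q_{i,t}+v_{i,t},\qquad i\le n,\ t\le T. \tag{1.1}
$$

Here $\alpha_{i,t}$ and $Q_{i,t}$ have a factor structure, $u_{i,t}$ and $v_{i,t}$ are idiosyncratic, and $\beta=(\beta_1',\dots,\beta_T')'\in\mathbb R^{kT}$ is unrestricted.

The main theorem of Zhu (2017, Theorem 3.3) shows that a bias-corrected principal components estimator and a multiplier bootstrap give asymptotically exact inference on $\beta$. It assumes a fixed number of strong factors, exponential-type tails, mixing coefficients of order $\exp(-t^\gamma)$, and $T\asymp n^\xi$ with $\xi\in(6/7,2)$. It therefore excludes panels with many more units than periods, very long panels, and weak factors.

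We make three contributions. First, we give an estimator with the same leading term as Zhu's and prove that its bootstrap is valid (Theorems 3.1 and 3.2). Strong factors are replaced by a condition saying that the factors are spread over time. Mixing is replaced by a fourth-moment bound and a bound on distant autocovariances. Under explicit rate conditions, the errors may have finitely many moments and the number of factors may grow.

Second, we determine how many periods Zhu's model requires. Suppose that $\log T=n^{o(1)}$ and that the variances are nondegenerate. Bands of width $O_P(\sqrt{\log T/n})$ that are valid throughout the model exist if and only if

$$
T/(\log n)^{1/\gamma}\to\infty \tag{1.2}
$$

(Corollary 4.1 and Theorem 4.1). In particular, every $\xi>0$ is allowed. Sufficiency needs no lower bound on the loadings, while necessity holds even when they are strong.

Third, we treat autocovariances of order $t^{-\lambda}$ with $\lambda>1$, keeping the tail and fourth-moment conditions. For $T\asymp n^\xi$, our band is exact if $\xi>1/(2\lambda)$. If $\xi<1/(2\lambda)$, valid intervals cannot be shorter in order than $T^{-\lambda}$, and our estimator attains this rate up to a factor $n^{o(1)}$.

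These results concern a new estimator, and we do not extend the range of validity of Zhu's own. We retain his independence of the errors across units, and our procedure has two tuning parameters.

### Related literature

Pesaran (2006) introduced the heterogeneous-slope model with factor-driven regressors, and Li, Cui and Lu (2020) studied its efficient estimation for unit-specific slopes. Chernozhukov, Hansen, Liao and Zhu (2018) allow slopes that vary in both dimensions with a low-rank structure. Zhang, Barigozzi and Cho (2026) develop simultaneous inference on factors and loadings. They allow cross-sectional dependence, but assume pervasive factors and tie the two dimensions by polynomial rate conditions. For a common slope, Armstrong, Weidner and Zeleneev (2022) give bias-aware intervals that are robust to weak factors, and Chen and Freeman (2026) obtain normal limits for weak but detectable factors.

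Instrumenting one noisy measurement of a factor by another is an old idea; see Madansky (1964) and Holtz-Eakin, Newey and Rosen (1988). Deaner (2018) and Imbens, Kallus and Mao (2021) use different periods in these two roles, the latter with regularization. The estimator closest to ours is that of Kaddoura (2026), who estimates unit-specific slopes by proxying the factors with one group of units and instrumenting with another. He takes the number of units as fixed and assumes exact zero correlations and rank conditions. He also shows that identification can fail without the zero correlations. We treat a growing number of slopes, correlations that only decay, and instruments that may be arbitrarily weak.

Several further devices come from earlier work. Omitting neighboring periods follows Semenova et al. (2023) and Choi and Yuan (2024). Discarding the contaminated part of a Gram matrix is in the spirit of Zhang, Cai and Wu (2022). Using separate samples for two nuisance components recalls Newey and Robins (2018). The bootstrap step follows Zhu (2017) and rests on Chernozhukov, Chetverikov and Kato (2013, 2015, 2017).

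### Organization of the paper and notations

Section 2 states the assumptions, Section 3 gives the general results, and Section 4 determines the required panel length. Proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\preceq$ for the positive semidefinite order. If $H=\sum_j s_jp_jq_j'$ is a singular value decomposition, then $H_\tau^+=\sum_{s_j>\tau}s_j^{-1}q_jp_j'$. The phrase "with probability approaching one" is abbreviated to wpa1.

## 2 Model Setup and Assumptions

The number of regressors $k$ is fixed, and $d=k+1$. Put $e_{i,t}=(u_{i,t},v_{i,t}')'$ and $m_{i,t}=(\alpha_{i,t},Q_{i,t}')'$, and stack these over time into $e_i,m_i\in\mathbb R^{dT}$. Let $E$ and $M$ be the $n\times dT$ matrices with rows $e_i'$ and $m_i'$. A subscript $t$, or a set of periods, selects the corresponding columns. A superscript $\mathcal N$ selects the rows of the units in $\mathcal N$. The symbols $y_t,X_t,\alpha_t,u_t,v_t$ stack the $n$ units at date $t$. Until Section 4, $M$ is nonrandom.

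**Assumption 1.** *There are constants $c_0,K_0>0$ such that, for all $i$ and $t$:*

*(i) $e_1,\dots,e_n$ are independent with mean zero, $\mathbb Ev_{i,t}u_{i,t}=0$, and $\Sigma_t:=n^{-1}\sum_i\mathbb Ev_{i,t}v_{i,t}'\succeq c_0I$.*

*(ii) $\mathbb E\|e_{i,t}\|^8\le K_0$, and $\mathbb E(a'e_i)^4\le K_0\|a\|^4$ for all $a\in\mathbb R^{dT}$.*

Part (ii) follows from mixing and moment conditions (Lemma C.4). Regressors may respond to past outcome errors.

The procedure uses a block length $\ell$ and a threshold $\tau$. Cut $\{1,\dots,T\}$ into consecutive blocks $\mathcal T_1,\dots,\mathcal T_{\bar g}$ of length $\ell$, the last possibly shorter. Let $r=\operatorname{rank}M$, and let $\Psi\in\mathbb R^{dT\times r}$ be an orthonormal basis of the row space of $M$. Write $\Psi_S$ for its rows in the periods $S$. Let $h\ge1/T$, $\bar h$, $\phi$ and $\mu,\nu\ge1$ be sequences such that

$$
\begin{gathered}
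\max_t\|\Psi_t\|^2\le h,\qquad \max_g\|\Psi_{\mathcal T_g}\|^2\le\bar h,\qquad \max_i\max_{|s-t|>\ell}\|\mathbb Ee_{i,s}e_{i,t}'\|\le\phi,\\
\max_t\|\alpha_t\|^2\le n\mu^2,\qquad \max_i\|m_i\|^2\le T\nu^2,\qquad \mathbb E\max_{i,t}\|e_{i,t}\|^8\le\nu^8 .
\end{gathered}\tag{2.1}
$$

The leverages $h$ and $\bar h$ measure how much of a factor can sit in one period or one block. They do not involve the singular values of $M$. In typical cases $h$ is of order $r/T$ up to logarithms, and $\mu$ and $\nu$ are logarithmic.

**Assumption 2.** *As $n\to\infty$, we have $T\to\infty$ and:*

*(i) $\bar h\log(2+r)\to0$.*

*(ii) $\mu^2(\log T)^2\,\tau_0/\tau\to0$, where $\tau_0:=\sqrt{nT}+T\nu^2+nT\phi$.*

*(iii) $\delta:=\mu^{24}\tau h/n\to0$.*

Part (ii) places the threshold above the noise level $\tau_0$. The quantity $\delta$ will bound the remainder of our expansion. We have not optimized the power of $\mu$.

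## 3 Main Results

### 3.1 Identification strategy

The following discussion is informal. Let $Z=M+E$, so that $Z_t=(y_t-X_t\beta_t,\ X_t)$. Choose sets of periods $A$ and $B$ that are far from each other and from $t$. If $A$ spans the factors, then $M_t=M_AW_t$ with $\|W_t\|^2$ of order $h$. Thus $Z_A$ is a proxy for the common component at date $t$, and $Z_B$ is an almost valid instrument for this proxy. Keeping the three sets apart avoids the bias of order $1/T$ illustrated in Appendix A.

Two difficulties remain. Weak factors make $Z_B'Z_A$ nearly singular on the factor space. We discard its singular values below $\tau$, which changes the sum of squares at date $t$ by about $\tau h$, whatever the factor strengths. In addition, using all columns as instruments would accumulate too much noise. We therefore select at most $r$ combinations of the columns on a separate half of the units.

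### 3.2 Estimation of β

**Algorithm 1.** *All random draws are independent of each other and of the data.*

1. *Draw fair signs $\omega_0,\dots,\omega_{\bar g}$. Let $A$ be the union of the blocks $\mathcal T_g$ with $\omega_{g-1}=\omega_g=1$, and $B$ the union of those with $\omega_{g-1}=\omega_g=-1$. Obtain $A_g$ and $B_g$ by deleting $\mathcal T_{g-1},\mathcal T_g,\mathcal T_{g+1}$ from $A$ and $B$.*
2. *Assign each unit to one of two folds by a fair coin. Run Steps 3–5 with $\mathcal N$ equal to each fold in turn.*
3. *For each $s$, let $\check\beta_s$ be the least squares coefficient of $y_s$ on $X_s$ in $\mathcal N^c$. Put $\check Z_s=(y_s-X_s\check\beta_s,\ X_s)$ for all units.*
4. *For each $g$, let $U_g$ and $V_g$ hold the left and right singular vectors of $(\check Z^{\mathcal N^c}_{B_g})'\check Z^{\mathcal N^c}_{A_g}$ whose singular values exceed $\tau$.*
5. *With $\hat a=\check Z^{\mathcal N}_{A_g}V_g$ and $\hat b=\check Z^{\mathcal N}_{B_g}U_g$, put $\Pi_g^{\mathcal N}=\hat a(\hat b'\hat a)_\tau^+\hat b'$. This matrix is zero if no vector is retained.*
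6. *For $t\in\mathcal T_g$, let $\Pi_t$ be the $n\times n$ matrix that acts as $\Pi_g^{\mathcal N}$ on each fold. Compute*
$$\hat v_t=(I-\Pi_t')X_t,\qquad \tilde\beta_t=(\hat v_t'X_t)^{-1}\hat v_t'y_t .$$

A block of $A$ is never adjacent to a block of $B$. Hence any two of $\mathcal T_g$, $A_g$ and $B_g$ are more than $\ell$ periods apart. The inverses in Steps 3 and 6 exist wpa1.

Define $G_{i,t}=\Sigma_t^{-1}v_{i,t}u_{i,t}$ and $G_i=(G_{i,1}',\dots,G_{i,T}')'$.

**Theorem 3.1** (Uniform expansion)**.** *Under Assumptions 1 and 2,*

$$
\Big\|\tilde\beta-\beta-\frac1n\sum_{i=1}^nG_i\Big\|_\infty=O_P(\delta),\qquad \|\tilde\beta-\beta\|_\infty=O_P\Big(\sqrt{\frac{\log T}n}+\delta\Big).
$$

The leading term is the one obtained by Zhu (2017). It is also the leading term of least squares when $M$ is observed and removed.

### 3.3 Inference on β

Let $J$ be a nonrandom $m_J\times kT$ matrix with rows $J_j'$, and let $\Omega=n^{-1}\sum_i\mathbb EJG_iG_i'J'$.

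**Assumption 3.** *There are constants $K_J,c_J>0$ with $\max_j\|J_j\|_1\le K_J$ and $\min_j\Omega_{j,j}\ge c_J$.*

These are parts (ii) and (iii) of Zhu's Assumption 2. The first bound holds for the path itself, for its first differences, and for all pairwise differences. As in his theorem, the second excludes contrasts with variance $o(1/n)$, such as long time averages.

For $Y\sim N(0,\Omega)$, write $\Phi(x,\Omega)=\mathbb P(\|Y\|_\infty\le x)$, and let $\Phi^{-1}(\cdot,\Omega)$ be the quantile function.

**Algorithm 2.**

1. *Compute $\hat u_t=(I-\Pi_t)(y_t-X_t\tilde\beta_t)$, $\hat\Sigma_t=n^{-1}\hat v_t'X_t$ and $\hat G_{i,t}=\hat\Sigma_t^{-1}\hat v_{i,t}\hat u_{i,t}$.*
2. *Put $\hat\Omega=n^{-1}\sum_iJ\hat G_i\hat G_i'J'$. Obtain $\hat c_\eta=\Phi^{-1}(1-\eta,\hat\Omega)$ by simulating $\|n^{-1/2}\sum_i\zeta_iJ\hat G_i\|_\infty$ with independent standard normal $\zeta_i$.*
3. *Report the intervals $J_j'\tilde\beta\pm\hat c_\eta/\sqrt n$, $j\le m_J$.*

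**Theorem 3.2** (Simultaneous inference)**.** *Let Assumptions 1–3 hold, and suppose that*

$$
\sqrt n\,\delta\log^2T\to0,\qquad \nu^8\log^7(nTm_J)/n\to0. \tag{3.1}
$$

*Then*

$$
\sup_{\eta\in(0,1)}\Big|\mathbb P\big(\sqrt n\|J\tilde\beta-J\beta\|_\infty>\hat c_\eta\big)-\eta\Big|\to0, \tag{3.2}
$$

*and $\hat c_\eta=O_P(\sqrt{\log T})$ for each fixed $\eta$.*

**Remark 3.1.** Both theorems hold along every sequence of matrices $M$ satisfying the stated bounds, and hence uniformly over them. By conditioning, they cover a random $M$ that is independent of $E$ and satisfies the bounds wpa1. Moreover, $\tilde\beta-\beta$ and $\hat\Omega$ depend only on $M$, $E$ and the random draws. The slopes may therefore be unbounded or random.

**Remark 3.2.** Let Assumptions 1 and 3 hold with $T\asymp n^\xi$ and $m_J=n^{O(1)}$. Suppose that $\phi\le1/n$, and that $\ell$, $\mu$ and $\max_i\|m_i\|^2/T$ are bounded by powers of $\log n$. Direct substitution in Assumption 2 and (3.1) gives two further cases of (3.2).

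- *Heavy tails.* Let $h=O(1/T)$, and let the errors have bounded moments of some order $q>8(1+\xi)$. Take $\nu\asymp(nT)^{1/q}$ and $\tau=\sqrt n\,T/(n\wedge T)^{1/4}$.
- *Many factors.* Let $\nu$ be bounded by a power of $\log n$, let $h=O(r/T)$, and let $1\le r\le(n\wedge T)^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$. Take $\tau=(\sqrt{nT}+T)e^{\sqrt{\log n}}$.

We do not claim that these conditions on $q$ and $r$ are necessary.

## 4 How Many Periods Are Needed?

We now return to the factor model of Zhu (2017).

**Assumption 4.** *Assumption 1(i) holds, and there are constants $b_*,\gamma_*,C_1>0$ such that:*

*(i) $\alpha_{i,t}=F_{\alpha,t}'L_{\alpha,i}$ and $Q_{i,t}=F_{Q,t}'L_{Q,i}$, with fixed numbers $r_\alpha$ and $r_Q$ of factors. The factors and loadings are jointly independent of $E$.*

*(ii) Every entry $w$ of the factors, loadings and errors satisfies $\mathbb P(|w|>z)\le\exp[1-(z/b_*)^{\gamma_*}]$ for all $z>0$.*

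*(iii) Wpa1, $T^{-1}\sum_tF_{\alpha,t}F_{\alpha,t}'\succeq C_1I$ and $T^{-1}\sum_tF_{Q,t}F_{Q,t}'\succeq C_1I$.*

The loadings may be weak, collinear or zero.

### 4.1 Sufficient conditions

Let $\mathcal M_\gamma$ be the class of models that satisfy Assumption 4, for some values of its constants, and in which every series $\{e_{i,t}\}_t$ has strong mixing coefficients at most $c_*\exp(-t^\gamma)$, for some common $c_*$. With centered errors, Zhu's Assumption 1 implies membership in $\mathcal M_\gamma$ for $\gamma$ equal to his mixing exponent.

**Corollary 4.1.** *Consider a model in $\mathcal M_\gamma$ that satisfies Assumption 3. There is $c>0$, depending only on $\gamma_*$, for which the following holds. Suppose that (1.2) holds and $\log(Tm_J)\le n^c$. Choose*

$$
\ell\ge(2\log n)^{1/\gamma}\ \text{ with }\ \ell/T\to0,\qquad \tau=\frac{\sqrt n\,T}{(n\wedge T)^{1/4}} .
$$

*Then (3.2) holds, and the band has width $O_P(\sqrt{\log T/n})$.*

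When $T\asymp n^\xi$, the choice $\ell=\lceil T/\log T\rceil$ works for every $\xi>0$ and every $\gamma$. The tuning parameters then depend on $n$ and $T$ alone.

For $\lambda>1$, let $\mathcal P_\lambda$ be the class of models that satisfy Assumptions 1 and 4 and $\max_i\|\mathbb Ee_{i,s}e_{i,t}'\|\le c_*|s-t|^{-\lambda}$ for all $s\ne t$ and some $c_*$.

**Corollary 4.2.** *Consider a model in $\mathcal P_\lambda$ with $T\asymp n^\xi$, $\xi>0$. Choose $\ell=\lceil T/\log T\rceil$ and $\tau=(\sqrt{nT}+T+nT^{1-\lambda})e^{\sqrt{\log n}}$. Then*

$$
\|\tilde\beta-\beta\|_\infty=O_P\big(\sqrt{\log T/n}+n^{o(1)}T^{-\lambda}\big).
$$

*If also $\xi>1/(2\lambda)$, Assumption 3 holds and $m_J=n^{O(1)}$, then (3.2) holds.*

### 4.2 Necessary conditions

Let $k=1$ and fix $\eta\in(0,1/2)$. A sequence of intervals $\mathcal I_n$, possibly randomized, is *valid* over a class if $\liminf_n\mathbb P(\beta_1\in\mathcal I_n)\ge1-\eta$ in every model of the class. Its length is denoted by $|\mathcal I_n|$.

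**Theorem 4.1** (Impossibility)**.**

*(a) Suppose that $\liminf_nT/(\log n)^{1/\gamma}<\infty$. For every $\varepsilon>0$, there is a model in $\mathcal M_\gamma$ under which every sequence valid over $\mathcal M_\gamma$ satisfies*
$$\limsup_n\mathbb P(|\mathcal I_n|\ge n^{-\varepsilon})\ge1-2\eta .$$

*(b) There is a model in $\mathcal P_\lambda$ under which every sequence valid over $\mathcal P_\lambda$ satisfies*
$$\liminf_n\mathbb P(|\mathcal I_n|\ge T^{-\lambda}/8)\ge1-2\eta .$$

*Both statements remain true if the classes are restricted to Gaussian models with $r_\alpha=r_Q=1$, strong loadings, and Assumption 3 for $J=I$. In (a), one may further impose all of Zhu's Assumption 1 except its restriction on $T$.*

Part (a) and Corollary 4.1 establish that (1.2) is necessary and sufficient. The constant $C_1$ in the model of part (a) depends on $\varepsilon$ and on the limit inferior. The equivalence thus refers to validity for all values of the constants, as in Zhu's theorem. Part (b) and Corollary 4.2 locate the boundary at $\xi=1/(2\lambda)$, but do not settle the boundary case itself.

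## 5 Conclusion

In Zhu's model, the number of periods required for inference on an unrestricted path of slopes is set by the memory of the errors. It does not depend on the loadings being strong. Under exponential mixing, any number of periods that grows faster than a specific power of $\log n$ suffices, up to a subexponential upper limit, and this power cannot be lowered. Dependence across units and a finite-sample choice of the threshold are left open.

## Appendix

## A An example of the bias in short panels

Let $k=1$ and $\beta=0$, and let $\alpha_{i,t}$ and $Q_{i,t}$ be constant over time. Take $u_{i,t}$ to be independent standard normal and $v_{i,t}=u_{i,t-1}$. Subtracting unit means removes the effects exactly. However, for $1<t<T$,

$$
\mathbb E(v_{i,t}-\bar v_i)(u_{i,t}-\bar u_i)=-\frac{T+1}{T^2},\qquad \mathbb E(v_{i,t}-\bar v_i)^2=1-\frac1T .
$$

The regression at date $t$ has a bias of order $1/T$, as in Nickell (1981). This dominates its standard error when $T=o(\sqrt n)$, even though the factor is known.

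## B Proofs of theoretical results in the main text

In Sections B.1 and B.2, $C$ denotes constants that depend only on $k$ and the constants of Assumptions 1 and 3. Put $\varsigma=\sqrt{\log T/n}+\nu^2\log T/n$. Since $r=\sum_t\|\Psi_t\|_F^2$, we have $r\le dT$ and $r\le dTh$. Assumption 2 and $Th\ge1$ give

$$
\nu^2\log^2T=o(\tau h),\qquad \tau h=o(n),\qquad \varsigma\le\sqrt{\log T/n}+o(\delta),\qquad \varsigma^2=O(\delta). \tag{B.1}
$$

For nonrandom matrices $D_1,D_2$ and $Y=D_1'e_ie_i'D_2$, Assumption 1(ii) and the Cauchy–Schwarz inequality give

$$
\|\mathbb EYY'\|\le K_0\|D_1\|^2\|D_2\|_F^2,\qquad \|\mathbb EY'Y\|\le K_0\|D_1\|_F^2\|D_2\|^2,\qquad \mathbb E\|D_1'e_i\|^4\le K_0\|D_1\|_F^4. \tag{B.2}
$$

Step 3 of Algorithm 1 produces

$$
\check Z_s=Z_s\Gamma_s,\qquad \Gamma_s=\begin{pmatrix}1&0\\ \beta_s-\check\beta_s&I_k\end{pmatrix}.
$$

The matrix $\Gamma_s$ depends only on $M$, the folds and the errors in $\mathcal N^c$. We write $\Gamma_S=\operatorname{diag}(\Gamma_s:s\in S)$.

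Let $P^{\mathcal N}$ be the orthogonal projection onto the column space of $M^{\mathcal N}$. Its rank is at most $r$, and $(I-P^{\mathcal N})Z^{\mathcal N}=(I-P^{\mathcal N})E^{\mathcal N}$. In applications of Lemma C.1, $\sigma^2$ and $R$ are as defined there, and $\log p=O(\log T)$ unless stated otherwise.

### B.1 Proof of Theorem 3.1

**Lemma B.1.** *Under Assumptions 1 and 2,*

$$
\max_t\|n^{-1}(E_t'E_t-\mathbb EE_t'E_t)\|=O_P(\varsigma). \tag{B.3}
$$

*Moreover, there is a constant $C_0\ge1$ such that, with $\chi=C_0\mu$, the following hold wpa1 for both folds and all $g$ and $t$:*

*(1) $\Psi_{A_g}'\Psi_{A_g}\succeq I/5$ and $\Psi_{B_g}'\Psi_{B_g}\succeq I/5$.*

*(2) $M'M\preceq4(M^{\mathcal N})'M^{\mathcal N}+\tau I$.*

*(3) $\chi^2\|P^{\mathcal N}E^{\mathcal N}\|^2\le\tau/4$, $\ \chi^2\|(E_B^{\mathcal N})'E_A^{\mathcal N}\|\le\tau/4$, and $\|P^{\mathcal N}E_t^{\mathcal N}\|^2\le\tau h$.*

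*(4) $\|\Gamma_t\|\le\chi$ and $\|\Gamma_t^{-1}\|\le\chi$.*

*Proof.* For (B.3), apply Lemma C.1 to $e_{i,t}e_{i,t}'$, with $\sigma^2\le Cn$ and $R\le\nu^2$.

**Part (1).** We may assume $r\ge1$. The matrices $\Theta_g=\Psi_{\mathcal T_g}'\Psi_{\mathcal T_g}$ sum to $I_r$ and have norm at most $\bar h$. The indicators of $\mathcal T_g\subset A$ have mean $1/4$. They are independent over even $g$, and also over odd $g$. Apply Lemma C.1 to each parity, with $\sigma^2\le\bar h$, $R\le\bar h$ and $p=2+r$. Assumption 2(i) gives $\|\Psi_A'\Psi_A-I/4\|=o_P(1)$. Deleting three blocks changes this matrix by at most $3\bar h=o(1)$. The same argument applies to $B$.

**Part (2).** Let $q_i=(M'M+\tau I)^{-1/2}m_i$. Then $\sum_iq_iq_i'\preceq I$ and $\|q_i\|^2\le T\nu^2/\tau=o(\log^{-2}T)$. Lemma C.1, with $\sigma^2$ and $R$ both at most $T\nu^2/\tau$, shows that wpa1

$$
\Big\|\sum_i(\mathbf 1\{i\in\mathcal N\}-\tfrac12)q_iq_i'\Big\|\le\tfrac14 .
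$$

Hence $(M^{\mathcal N})'M^{\mathcal N}\succeq\frac12M'M-\frac14(M'M+\tau I)$, which is (2).

**Part (3).** Condition on the random draws. Let $o_i'$, $i\in\mathcal N$, be the rows of an orthonormal basis of the range of $P^{\mathcal N}$. Then $\sum_io_io_i'=I$, $\sum_i\|o_i\|^2\le r$ and $\|o_i\|\le1$.

For $\sum_io_ie_i'$, we have $\sigma^2\le C(T+r)\le CT$ and $R\le\sqrt T\nu$. For the sums $\sum_io_ie_{i,t}'$, we have $\sigma^2\le Cr$ and $R\le\nu$. Therefore

$$
\|P^{\mathcal N}E^{\mathcal N}\|^2=O_P(T\nu^2\log^2T),\qquad \max_t\|P^{\mathcal N}E^{\mathcal N}_t\|^2=O_P(hT\nu^2\log^2T).
$$

For $\sum_ie_{i,B}e_{i,A}'$, (B.2) gives $\sigma^2\le CnT$, and $R\le T\nu^2$. The mean of each summand has at most $T\times T$ blocks, each of norm at most $\phi$, so its norm is at most $T\phi$. Hence $\|(E_B^{\mathcal N})'E_A^{\mathcal N}\|=O_P(\tau_0\log T)$. Assumption 2(ii) now gives (3), for any fixed $C_0$.

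**Part (4).** Apply Lemma C.1 to $\mathbf 1\{i\in\mathcal N\}v_{i,t}v_{i,t}'$, treating the coins as random. This gives $\max_t\|n^{-1}(v_t^{\mathcal N})'v_t^{\mathcal N}-\Sigma_t/2\|=o_P(1)$. By (3) and (B.1), wpa1 for both folds,

$$
(X_t^{\mathcal N})'X_t^{\mathcal N}\succeq(X_t^{\mathcal N})'(I-P^{\mathcal N})X_t^{\mathcal N}\succeq(v_t^{\mathcal N})'v_t^{\mathcal N}-\tau hI\succeq(c_0n/4)I .
$$

By (B.3), $\max_t\|u_t\|^2\le Cn$ wpa1. Thus $\|\check\beta_t-\beta_t\|\le(\|\alpha_t\|+\|u_t\|)/\sqrt{c_0n/4}\le C\mu$. Both norms in (4) are at most $1+\|\check\beta_t-\beta_t\|$. □

For the next three lemmas, fix the evaluation fold $\mathcal N$. When working with a block $g$, we abbreviate $A_g,B_g,U_g,V_g$ to $A,B,U,V$. On the event of Lemma B.1, the matrix $W=\Psi_A(\Psi_A'\Psi_A)^{-1}\Psi'$ satisfies

$$
M=M_AW,\qquad \|W\|\le\sqrt5,\qquad \|W_t\|\le\sqrt{5h}, \tag{B.4}
$$

because $M=M\Psi\Psi'$. (If $r=0$, take $W=0$.) The same holds with $B$ in place of $A$. Part (3) of the lemma also gives, in either fold,

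$$
\|\Gamma_B'E_B'(I-P)E_A\Gamma_A\|\le\chi^2\big(\|E_B'E_A\|+\|PE\|^2\big)\le\tau/2. \tag{B.5}
$$

**Lemma B.2.** *On the event of Lemma B.1, for every $g$, the matrices $U$ and $V$ have at most $r$ columns, and*

$$
\|M_A\Gamma_A(I-VV')\|\le C\mu^2\sqrt\tau,\qquad \|M_B\Gamma_B(I-UU')\|\le C\mu^2\sqrt\tau .
$$

*Proof.* Work on the rows in $\mathcal N^c$ and drop that superscript. Put $a=PZ_A\Gamma_A$ and $b=PZ_B\Gamma_B$. By (B.5), $\|\check Z_B'\check Z_A-b'a\|\le\tau/2$. By (B.4),

$$
b=a\,\Gamma_A^{-1}W_B\Gamma_B+(PE_B-PE_AW_B)\Gamma_B ,
$$

and $a$ has the analogous representation in terms of $b$. Lemma C.3(1) therefore applies with $\kappa=C\mu^2$. It gives the bound on the number of columns and $\|a(I-VV')\|\le C\mu^2\sqrt\tau$.

Since $\|PE_A\Gamma_A\|\le\sqrt\tau$, it follows that $\|M_A^{\mathcal N^c}\Gamma_A(I-VV')\|\le C\mu^2\sqrt\tau$. Lemma B.1(2) extends this bound to all rows. The argument for $B$ is symmetric. □

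Let $D_A$ be the matrix with $dT$ rows that equals $\Gamma_AV$ in the periods $A$ and is zero elsewhere. Define $D_B$ from $\Gamma_BU$ in the same way. Then $\hat a=Z^{\mathcal N}D_A$ and $\hat b=Z^{\mathcal N}D_B$.

**Lemma B.3.** *Under Assumptions 1 and 2, wpa1, for all $g$, all $t\in\mathcal T_g$ and $D\in\{D_A,D_B\}$,*

$$
\|D'(E^{\mathcal N})'E_t^{\mathcal N}\|\le\tau\sqrt h/2 .
$$

*If $\sqrt n\delta\to0$, then wpa1 also $\sum_{i\in\mathcal N}\|D'e_i\|^4\le\tau^2$ for all these $D$.*

*Proof.* Condition on the random draws and on the errors in $\mathcal N^c$. This fixes every $D$ and leaves the law of the errors in $\mathcal N$ unchanged. By Lemmas B.1 and B.2, wpa1 every $D$ has norm at most $\chi$ and at most $r$ columns. This event is determined by the conditioning variables, and we work on it.

For the summands $D'e_ie_{i,t}'$, (B.2) gives $\sigma^2\le Cnr\mu^2$, and $R\le C\mu\sqrt T\nu^2$. The nonzero rows of $D$ belong to periods more than $\ell$ away from $t$. The mean of each summand therefore has norm at most $C\mu\sqrt T\phi$. By Lemma C.1, $r\le dTh$ and $Th\ge1$, the maximum in question is

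$$
O_P\big(\mu[\sqrt{nr\log T}+\sqrt T\nu^2\log T+n\sqrt T\phi]\big)=O_P(\mu\sqrt h\,\tau_0\log T)=o_P(\tau\sqrt h).
$$

By (B.2) and the second part of Lemma C.1,

$$
\max_D\sum_{i\in\mathcal N}\|D'e_i\|^4=O_P\big(\mu^4[nr^2+T^2\nu^4\log T]\big).
$$

For large $n$ we have $\tau^2\ge nT$, so $Th^2\le\tau^2h^2/n\le n\delta^2\to0$. Thus $nr^2\le d^2nT\cdot Th^2=o(nT)$. The last display is then $o_P(\tau^2)$ by Assumption 2(ii). □

**Lemma B.4.** *Under Assumptions 1 and 2, wpa1,*

$$
\max_t\|Z_t'(I-\Pi_t)Z_t-E_t'E_t\|\le Cn\delta. \tag{B.6}
$$

*If $\sqrt n\delta\to0$, then wpa1, for all $t$, the fourth powers of the row norms of $(I-\Pi_t)Z_t-E_t$ sum to at most $C(n\delta)^2$. The same holds with $\Pi_t'$ in place of $\Pi_t$.*

*Proof.* All the sums split over the two folds. We work on the rows in $\mathcal N$, drop that superscript, and argue on the events of Lemmas B.1 and B.3. Fix $g$ and $t\in\mathcal T_g$. Put

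$$
a=PZD_A,\qquad b=PZD_B,\qquad f=PZ_t,\qquad H=\hat b'\hat a .
$$

By (B.5), $\|H-b'a\|\le\tau/2$.

**Step 1: representations.** Let $\tilde W=V'\Gamma_A^{-1}W$. By (B.4), $PZ=a\tilde W+\tilde R$, where

$$
\tilde R=M_A\Gamma_A(I-VV')\Gamma_A^{-1}W+PE-PED_A\tilde W .
$$

Lemmas B.1 and B.2 give

$$
\|\tilde W\|\le C\mu,\qquad \|\tilde R\|\le C\mu^3\sqrt\tau,\qquad \|\tilde W_t\|\le C\mu\sqrt h,\qquad \|\tilde R_t\|\le C\mu^3\sqrt{\tau h}.
$$

Consequently $b=a\tilde WD_B+\tilde RD_B$ and $f=a\tilde W_t+\tilde R_t$. Interchanging $A$ and $B$ gives the corresponding representations in terms of $b$.

**Step 2: cross terms.** We have $\hat a'Z_t=a'f+z$ and $\hat b'Z_t=b'f+z_*$, where

$$
z=D_A'E'E_t-(PED_A)'PE_t
$$

and $z_*$ is defined with $D_B$. Lemmas B.1(3) and B.3 give $\|z\|,\|z_*\|\le\tau\sqrt h$. Hence Lemma C.3(2) applies with $\kappa=C\mu^4$ and $\epsilon=\sqrt h$. For $\hat w=H_\tau^+\hat b'Z_t$, it yields

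$$
\|\hat w\|\le C\mu^8\sqrt h,\qquad \|f-a\hat w\|\le C\mu^{12}\sqrt{\tau h},\qquad \|f'f-(a'f+z)'\hat w\|\le C\mu^{16}\tau h .
$$

**Step 3: conclusion.** Since $\Pi_tZ_t=\hat a\hat w$ and $Z_t'Z_t=f'f+E_t'(I-P)E_t$,

$$
Z_t'(I-\Pi_t)Z_t-E_t'E_t=f'f-(a'f+z)'\hat w-E_t'PE_t .
$$

This proves (B.6). Next, $\hat a=a+(I-P)ED_A$ implies

$$
(I-\Pi_t)Z_t-E_t=\big[(f-a\hat w)-PE_t+PED_A\hat w\big]-ED_A\hat w .
$$

The bracket has $d$ columns and norm at most $C\mu^{12}\sqrt{\tau h}$. The fourth powers of its row norms therefore sum to at most $C\mu^{48}(\tau h)^2=C(n\delta)^2$. For the last term, the corresponding sum is at most $\|\hat w\|^4\sum_i\|D_A'e_i\|^4\le C\mu^{32}(\tau h)^2$. Finally, interchanging $A$ and $B$ replaces $\Pi_t$ by $\Pi_t'$. □

*Proof of Theorem 3.1.* By construction,

$$
\tilde\beta_t-\beta_t=\hat\Sigma_t^{-1}\,n^{-1}X_t'(I-\Pi_t)(\alpha_t+u_t).
$$

Recall that $Z_t=(\alpha_t+u_t,X_t)$. By (B.6), uniformly in $t$,

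$$
\hat\Sigma_t=n^{-1}v_t'v_t+O_P(\delta),\qquad n^{-1}X_t'(I-\Pi_t)(\alpha_t+u_t)=n^{-1}v_t'u_t+O_P(\delta).
$$

By (B.3) and Assumption 1(i), $\max_t\|n^{-1}v_t'u_t\|=O_P(\varsigma)$ and

$$
\max_t\|\hat\Sigma_t^{-1}-\Sigma_t^{-1}\|=O_P(\varsigma+\delta). \tag{B.7}
$$

The remainder of the expansion is thus $O_P(\delta+\varsigma^2+\varsigma\delta)$, and its leading term is $O_P(\varsigma)$. Both claims follow from (B.1). □

### B.2 Proof of Theorem 3.2

Put $\Delta=\sqrt n\delta$. For a matrix $w$ with $n$ rows $w_i'$, write $|w|_p=(n^{-1}\sum_i\|w_i\|^p)^{1/p}$.

**Step 1: estimated scores.** Lemma C.1 gives $\max_t|E_t|_4^4=O_P(1+\nu^4\log T/n)=O_P(1)$. By Lemma B.4, $\max_t|\hat v_t-v_t|_4=O_P(\Delta^{1/2})$. Also,

$$
\hat u_t-u_t=[(I-\Pi_t)(\alpha_t+u_t)-u_t]-(I-\Pi_t)X_t(\tilde\beta_t-\beta_t).
$$

By Lemma B.4, the bracket is $O_P(\Delta^{1/2})$ and $(I-\Pi_t)X_t$ is $O_P(1)$ in the norm $|\cdot|_4$, uniformly in $t$. The errors $\tilde\beta_t-\beta_t$ and the quantity in (B.7) are uniformly $O_P(\delta^{1/2})$. The Cauchy–Schwarz inequality then gives

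$$
\max_t\Big(n^{-1}\sum_i\|\hat G_{i,t}-G_{i,t}\|^2\Big)^{1/2}=O_P(\Delta^{1/2}). \tag{B.8}
$$

**Step 2: removing the estimation errors.** Define

$$
S=\sqrt n\|J(\tilde\beta-\beta)\|_\infty,\qquad S_0=\Big\|n^{-1/2}\sum_iJG_i\Big\|_\infty .
$$

Let $\hat S^*$ and $S_0^*$ be the multiplier statistics built from $\hat G_i$ and $G_i$, with the same $\zeta_i$. Let $\mathbb P^*$ and $\mathbb E^*$ refer to the multipliers only.

Theorem 3.1 and $\|J_j\|_1\le K_J$ give $|S-S_0|=O_P(\Delta)$. The Gaussian maximal inequality over the $kT$ coordinates and (B.8) give $\mathbb E^*|\hat S^*-S_0^*|=O_P(\sqrt{\Delta\log T})$. By (3.1), there is a sequence $\epsilon_n=o(1/\sqrt{\log T})$ such that

$$
\mathbb P(|S-S_0|>\epsilon_n)\to0,\qquad \mathbb P^*(|\hat S^*-S_0^*|>\epsilon_n)=o_P(1). \tag{B.9}
$$

**Step 3: Gaussian approximation.** We have $\mathbb E|J_j'G_i|^4\le C$ and $\mathbb E\|JG_i\|_\infty^4\le C\nu^8$. Lemma C.2(1), with $B_n=C\nu^2$, and (3.1) show that $\sup_x|\mathbb P(S_0\le x)-\Phi(x,\Omega)|\to0$.

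Let $\tilde\Omega=n^{-1}\sum_iJG_iG_i'J'$. Apply Lemma C.1 to the entries of $G_iG_i'$, with $\sigma^2\le Cn$ and $R\le C\nu^4$. This gives

$$
\|\tilde\Omega-\Omega\|_\infty=O_P\big(\sqrt{\log T/n}+\nu^4\log T/n\big)=o_P\big(\log^{-2}(nm_J)\big).
$$

Lemma C.2(2) then yields $\sup_x|\mathbb P^*(S_0^*\le x)-\Phi(x,\Omega)|=o_P(1)$.

**Step 4: anti-concentration.** A vector $Y\sim N(0,\Omega)$ can be written as $J\Xi$, where $\Xi\in\mathbb R^{kT}$ is Gaussian with bounded variances. Therefore

$$
\mathbb E\|Y\|_\infty\le K_J\,\mathbb E\|\Xi\|_\infty\le C\sqrt{\log T}. \tag{B.10}
$$

By Lemma C.2(3), $\Phi(\cdot,\Omega)$ is continuous and $\sup_x[\Phi(x+\epsilon_n,\Omega)-\Phi(x-\epsilon_n,\Omega)]\to0$. Combining this with (B.9) and Step 3 gives

$$
\sup_x|\mathbb P(S\le x)-\Phi(x,\Omega)|\to0,\qquad \sup_x|\Phi(x,\hat\Omega)-\Phi(x,\Omega)|=o_P(1).
$$

The first relation says that $\Phi(S,\Omega)$ is asymptotically uniform on $[0,1]$. The second, with continuity, gives $\sup_\eta|\Phi(\hat c_\eta,\Omega)-(1-\eta)|=o_P(1)$. Together they imply (3.2). The bound on $\hat c_\eta$ follows from the second relation, (B.10) and Markov's inequality. □

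### B.3 Proofs of Corollaries 4.1 and 4.2

We first verify (2.1) under Assumption 4 when $T\to\infty$ and $\ell/T\to0$. Let $\mathsf F$ have $t$th row block $\mathsf F_t=\operatorname{diag}(F_{\alpha,t}',F_{Q,t}')$. The row space of $M$ lies in the column space of $\mathsf F$, and $\mathsf F'\mathsf F\succeq C_1TI$ wpa1. On this event $\Psi\Psi'\preceq\mathsf F\mathsf F'/(C_1T)$, so for every set of periods $S$,

$$
\|\Psi_S\|^2\le(C_1T)^{-1}\sum_{t\in S}\|\mathsf F_t\|^2 . \tag{B.11}
$$

The tail condition and a union bound give

$$
\max_t\|\mathsf F_t\|=O_P(\log^{1/\gamma_*}T),\qquad \max_i(\|L_{\alpha,i}\|+\|L_{Q,i}\|)=O_P(\log^{1/\gamma_*}n),
$$

and $\mathbb E\max_{i,t}\|e_{i,t}\|^8=O(\log^{8/\gamma_*}(nT))$. By Markov's inequality, $n^{-1}\sum_i\|L_{\alpha,i}\|^2$ and $T^{-1}\sum_t\|\mathsf F_t\|^2$ are $O_P(1)$. Hence, wpa1, we may take

$$
\mu=\log^{1+1/\gamma_*}T,\qquad \nu=\log^{1+1/\gamma_*}(nT),\qquad h=\mu^2/T .
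$$

The squares of the right side of (B.11), summed over the blocks, have expectation $O(\ell/T)$. We may thus take $\bar h=(\ell/T)^{1/4}$ wpa1. Since $r\le r_\alpha+r_Q$, Assumption 2(i) holds. By Remark 3.1, it remains to check the conditions on the errors and on $\tau$.

*Proof of Corollary 4.1.* Assumption 1(ii) follows from Lemma C.4. Inequality (C.1) gives $\phi=O(e^{-\ell^\gamma/2})=O(1/n)$. For the stated threshold,

$$
\tau_0/\tau=O(T^{-1/4}+\nu^2n^{-1/4}),\qquad \sqrt n\,\delta=\mu^{26}(n\wedge T)^{-1/4}.
$$

Every fixed power of $\log T$ is $o(T^{1/4})$. If $c$ is small enough, the fixed powers of $\log(nTm_J)$ that occur here and in (3.1) are $o(n^{1/4})$. Thus Assumption 2 and (3.1) hold, and Theorem 3.2 applies. □

*Proof of Corollary 4.2.* Here $\phi=O((\log T/T)^\lambda)$. The factor $e^{\sqrt{\log n}}$ dominates every power of $\log n$, so Assumption 2(ii) holds. Moreover,

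$$
\delta=n^{o(1)}\big[(nT)^{-1/2}+n^{-1}+T^{-\lambda}\big]\to0 .
$$

Theorem 3.1 gives the rate. If $\lambda\xi>1/2$, then $\sqrt n\delta$ decays polynomially. Condition (3.1) follows, and Theorem 3.2 applies. □

### B.4 Proof of Theorem 4.1

**Step 1: two models with identical data.** Let $1\le p\le T$, $f_t=\mathbf 1\{1\le t\le p\}$, $0<\theta\le1/4$ and $\iota=(1,1)'$. Take mutually independent

$$
\varepsilon_{i,t}\sim N(0,I_2),\qquad w_i\sim N(0,1),\qquad l_i\sim N(0,I_2-\theta\iota\iota'),
$$

and generate

$$
(y_{i,t},x_{i,t})'=f_t(l_i+\sqrt\theta\,w_i\iota)+\varepsilon_{i,t}.
$$

Both models have $F_{\alpha,t}=F_{Q,t}=f_t$.

In Model 0, $\beta=0$, $(L_{\alpha,i},L_{Q,i})'=l_i+\sqrt\theta w_i\iota$ and $e_{i,t}=\varepsilon_{i,t}$.

In Model 1, let $b=\theta/(1+\theta)$ and set

$$
\begin{gathered}
\beta_t=bf_t,\qquad L_{Q,i}=l_{i,2},\qquad L_{\alpha,i}=l_{i,1}-bl_{i,2},\\
v_{i,t}=\varepsilon_{i,t,2}+\sqrt\theta w_if_t,\qquad u_{i,t}=\varepsilon_{i,t,1}+\sqrt\theta w_if_t-\beta_tv_{i,t}.
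\end{gathered}
$$

Substitution verifies (1.1), and $\mathbb Ev_{i,t}u_{i,t}=\theta f_t-\beta_t(1+\theta f_t)=0$.

In each model, the loadings are independent of the errors, and all the loading and error variances lie between positive absolute constants. Assumption 4 holds whenever $p/T$ is bounded away from zero. The loadings are strong, and Assumption 3 holds for $J=I$.

The two models generate the same data. If both belong to the class, a valid interval contains both $0$ and $b$ with probability at least $1-2\eta-o(1)$. On that event,

$$
|\mathcal I_n|\ge b\ge\theta/2. \tag{B.12}
$$

**Step 2: part (a).** The errors of Model 0 are independent over time. In Model 1, the errors at date $t$ generate the same $\sigma$-field as the vectors $\varepsilon_{i,t}+\sqrt\theta w_if_t\iota$, $i\le n$. Only the dates $1,\dots,p$ are dependent, so the mixing coefficients vanish at lags $p$ and above.

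Take two disjoint subsets of these dates, of sizes $p_1$ and $p_2$, and stack the vectors over all units. Each stack has covariance at least $I$. Their cross-covariance is block diagonal over units, with norm $2\theta\sqrt{p_1p_2}\le\theta p$. For jointly Gaussian vectors, the strong mixing coefficient is at most the largest canonical correlation (Kolmogorov and Rozanov, 1960). It is therefore at most $\theta p$, even for the whole cross section.

With $\theta=e^{-p^\gamma}/(4p)$, the coefficient at every lag $t$ is at most $e^{-t^\gamma}$. The factors are nonrandom, so Zhu's joint mixing condition holds as well.

By hypothesis, $T\le K(\log n)^{1/\gamma}$ along a subsequence, for some $K$. Choose $\pi\in(0,1]$ with $(2\pi K)^\gamma\le\varepsilon/2$, and let $p=\lceil\pi T\rceil$. Both models then lie in $\mathcal M_\gamma$, with $C_1=\pi$. For large $n$ in the subsequence, $p^\gamma\le(\varepsilon/2)\log n$, and so $\theta/2\ge n^{-\varepsilon}$. Now apply (B.12).

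**Step 3: part (b).** Take $p=T$ and $\theta=T^{-\lambda}/4$. In Model 1, for $s\ne t$, we have $\|\mathbb Ee_{i,s}e_{i,t}'\|\le2\theta\le|s-t|^{-\lambda}$. Also $\|\operatorname{Var}(e_i)\|\le4(1+2\theta T)\le6$, which gives Assumption 1(ii) by Gaussianity. Both models lie in $\mathcal P_\lambda$, and (B.12) completes the proof. □

## C Useful technical tools

### C.1 Results from probability theory

**Lemma C.1** (Tropp, 2016)**.** *Let $p\ge2$, and let $Y_{i,j}$, $j\le p$, be random matrices with at most $p$ rows and columns. Suppose that the families $(Y_{i,j})_j$ are independent over $i$. Put*

$$
\sigma^2=\max_j\Big(\Big\|\sum_i\mathbb EY_{i,j}Y_{i,j}'\Big\|\vee\Big\|\sum_i\mathbb EY_{i,j}'Y_{i,j}\Big\|\Big),\qquad R^2=\mathbb E\max_{i,j}\|Y_{i,j}\|^2 .
$$

*For an absolute constant $C$,*

$$
\mathbb E\max_j\Big\|\sum_i(Y_{i,j}-\mathbb EY_{i,j})\Big\|\le C(\sigma\sqrt{\log p}+R\log p).
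$$

*If the $Y_{i,j}$ are nonnegative scalars, then*

$$
\mathbb E\max_j\sum_iY_{i,j}\le C\Big(\max_j\sum_i\mathbb EY_{i,j}+\log p\;\mathbb E\max_{i,j}Y_{i,j}\Big).
$$

These are Tropp's bounds for centered and for positive semidefinite sums, applied to the block diagonal matrices $\bigoplus_jY_{i,j}$. Centering does not increase $\sigma$ and at most doubles $R$.

**Lemma C.2** (Chernozhukov, Chetverikov and Kato)**.** *Let $\Omega$ be a $p\times p$ covariance matrix with diagonal entries in $[c_1,c_2]\subset(0,\infty)$. The constants $C$ below depend only on $c_1$ and $c_2$.*

*(1) (2017, Proposition 2.1, with $q=4$.) Let $X_1,\dots,X_n$ be independent and centered, with average covariance $\Omega$, and let $B_n\ge1$. Suppose that $n^{-1}\sum_i\mathbb E|X_{i,j}|^{2+m}\le B_n^m$ for $m=1,2$ and all $j$, and that $\mathbb E\|X_i\|_\infty^4\le2B_n^4$ for all $i$. Then*

$$
\sup_x\Big|\mathbb P\Big(\Big\|n^{-1/2}\sum_iX_i\Big\|_\infty\le x\Big)-\Phi(x,\Omega)\Big|\le C\Big(\frac{B_n^2\log^7(pn)}n\Big)^{1/6}+C\Big(\frac{B_n^2\log^3(pn)}{\sqrt n}\Big)^{1/3}.
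$$

*(2) (2013, Lemma 3.1.) If $\tilde\Omega$ is a covariance matrix and $s=\|\tilde\Omega-\Omega\|_\infty$, then*
$$\sup_x|\Phi(x,\tilde\Omega)-\Phi(x,\Omega)|\le Cs^{1/3}[1\vee\log(2p/s)]^{2/3}.$$

*(3) (2015, Theorem 3.) If $Y\sim N(0,\Omega)$ and $\epsilon>0$, then*
$$\sup_x\mathbb P\big(\big|\|Y\|_\infty-x\big|\le\epsilon\big)\le C\epsilon\big[\mathbb E\|Y\|_\infty+\sqrt{1\vee\log(1/\epsilon)}\big].$$

Parts (2) and (3) are the cited results applied to $(Y',-Y')'$.

### C.2 A perturbation bound without an eigenvalue gap

**Lemma C.3.** *Let $\kappa\ge1$ and $\tau>0$. Suppose that matrices $a$ and $b$ satisfy*

$$
b=aW+R,\qquad a=bW_*+R_*,\qquad \|W\|,\|W_*\|\le\kappa,\qquad \|R\|,\|R_*\|\le\kappa\sqrt\tau .
$$

*Let $H=b'a+N$ with $\|N\|\le\tau/2$. Let the diagonal matrix $\Lambda$ hold the singular values of $H$ that exceed $\tau$, with left and right singular vectors $U$ and $V$. Put $K=H_\tau^+=V\Lambda^{-1}U'$.*

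*(1) The matrix $V$ has at most $\operatorname{rank}a$ columns, and*
$$\|a(I-VV')\|\le2\kappa\sqrt\tau,\qquad \|aV\Lambda^{-1/2}\|\le2\kappa .$$
*The same holds for $b$ and $U$.*

*(2) Suppose also that $f=aw+\rho=bw_*+\rho_*$, and that*
$$\|w\|,\|w_*\|\le\kappa\epsilon,\qquad \|\rho\|,\|\rho_*\|\le\kappa\sqrt\tau\epsilon,\qquad \|z\|,\|z_*\|\le\tau\epsilon .$$
*Then $\hat w=K(b'f+z_*)$ satisfies, for an absolute constant $C$,*
$$\|\hat w\|\le C\kappa^2\epsilon,\qquad \|f-a\hat w\|\le C\kappa^3\sqrt\tau\epsilon,\qquad \|f'f-(a'f+z)'\hat w\|\le C\kappa^4\tau\epsilon^2 .$$

*Proof.* **Part (1).** The bound on the number of columns is Weyl's inequality. Since $a'a=W_*'b'a+R_*'a$ and $\|ay\|^2\le\|y\|\|a'ay\|$, every vector $y$ satisfies

$$
\|a'ay\|\le\kappa\|b'ay\|+\kappa\sqrt\tau\|ay\|\le\kappa\|b'ay\|+\tfrac12\|a'ay\|+\tfrac12\kappa^2\tau\|y\| .
$$

Hence $\|a'ay\|\le2\kappa^2(\|Hy\|+\tau\|y\|)$, and so $(a'a)^2\preceq8\kappa^4(H'H+\tau^2I)$. The matrix square root preserves the order $\preceq$ (Bhatia, 1997, Chapter V). Therefore

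$$
a'a\preceq\sqrt8\,\kappa^2(H'H+\tau^2I)^{1/2}.
$$

On the orthogonal complement of $V$, the right side is at most $4\kappa^2\tau I$. In the coordinates $V$, it is at most $4\kappa^2\Lambda$. This proves the two bounds, and the case of $b$ is symmetric.

**Part (2).** By part (1),

$$
\|K\|\le1/\tau,\qquad \|aK\|,\|Kb'\|\le2\kappa/\sqrt\tau,\qquad \|aKb'\|\le4\kappa^2 .
$$

Since $KH=VV'$ and $HK=UU'$, both $Kb'a$ and $b'aK$ have norm at most $3/2$. For $\Theta=I-aKb'$, direct multiplication gives

$$
\begin{aligned}
\Theta a&=a(I-VV')+aKN,\\
b'\Theta&=(I-UU')b'+NKb',\\
b'\Theta a&=H(I-VV')-N+NVV'+UU'N-NKN .
\end{aligned}
$$

Thus $\|\Theta\|\le5\kappa^2$, $\|\Theta a\|,\|b'\Theta\|\le3\kappa\sqrt\tau$ and $\|b'\Theta a\|\le3\tau$. The three claims now follow, term by term, from

$$
\begin{aligned}
\hat w&=Kb'aw+Kb'\rho+Kz_*,\\
f-a\hat w&=\Theta aw+\Theta\rho-aKz_*,\\
f'f-(a'f+z)'\hat w&=(bw_*+\rho_*)'\Theta(aw+\rho)-(w_*'b'aK+\rho_*'aK)z_*-z'\hat w .\qquad\square
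\end{aligned}
$$

### C.3 Fourth moments under mixing

We use the following covariance inequality (Hall and Heyde, 1980, Corollary A.2). If $1/p+1/q=1/2$, and the $\sigma$-fields generated by $X$ and $Y$ have strong mixing coefficient $\alpha$, then

$$
|\operatorname{Cov}(X,Y)|\le8\alpha^{1/2}\|X\|_{L^p}\|Y\|_{L^q}. \tag{C.1}
$$

**Lemma C.4.** *Let $\{e_{i,t}\}_t$ be centered with bounded eighth moments and strong mixing coefficients $\alpha(j)$. Put $\psi(0)=1$ and $\psi(j)=\alpha(j)^{1/2}$. If $\sum_j(j+1)^2\psi(j)<\infty$, then $\mathbb E(a'e_i)^4\le C\|a\|^4$, where $C$ depends only on this sum and the moment bound.*

*Proof.* Write $a'e_i=\sum_ta_t'e_{i,t}=\sum_tc_tX_t$, where $c_t=\|a_t\|$ and the $X_t$ are centered with bounded eighth moments. Take $t_1\le t_2\le t_3\le t_4$, with successive gaps $j_1,j_2,j_3$ and largest gap $j$. Split the product at the largest gap and apply (C.1) with exponents $(8,8/3)$ or $(4,4)$. This gives

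$$
|\mathbb EX_{t_1}X_{t_2}X_{t_3}X_{t_4}|\le C\psi(j_1)\psi(j_3)+C\psi(j).
$$

After weighting by $c_{t_1}c_{t_2}c_{t_3}c_{t_4}$ and summing, the first term contributes at most $C(\sum_{s\le t}c_sc_t\psi(t-s))^2\le C\|a\|^4$. For the second, use $c_{t_1}c_{t_2}c_{t_3}c_{t_4}\le\frac14\sum_mc_{t_m}^4$. At most $3(j+1)^2$ triples of gaps have maximum $j$. The second term therefore contributes at most $C\sum_j(j+1)^2\psi(j)\sum_tc_t^4\le C\|a\|^4$. □

## References

Armstrong, T. B., Weidner, M., and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Chen, K. and Freeman, H. (2026). Linear regression with common unobserved heterogeneity. arXiv:2610.25589.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 41:2786–2819.

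Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162:47–70.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability*, 45:2309–2352.

Chernozhukov, V., Hansen, C., Liao, Y., and Zhu, Y. (2018). Inference for heterogeneous effects using low-rank estimation of factor slopes. arXiv:1812.08089.

Choi, J. and Yuan, M. (2024). High dimensional factor analysis with weak factors. arXiv:2402.05789.

Deaner, B. (2018). Proxy controls and panel data. arXiv:1810.00283.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Holtz-Eakin, D., Newey, W., and Rosen, H. S. (1988). Estimating vector autoregressions with panel data. *Econometrica*, 56:1371–1395.

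Imbens, G., Kallus, N., and Mao, X. (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions: from two-way fixed effects to factor models. arXiv:2108.03849.

Kaddoura, Y. (2026). Interactive effects with a fixed number of units: identification and estimation. arXiv:2612.21985.

Kolmogorov, A. N. and Rozanov, Y. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications*, 5:204–208.

Li, K., Cui, G., and Lu, L. (2020). Efficient estimation of heterogeneous coefficients in panel data models with common shocks. *Journal of Econometrics*, 216:327–353.

Madansky, A. (1964). Instrumental variables in factor analysis. *Psychometrika*, 29:105–113.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica*, 49:1417–1426.

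Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. *Econometrica*, 74:967–1012.

Semenova, V., Goldman, M., Chernozhukov, V., and Taddy, M. (2023). Inference on heterogeneous treatment effects in high-dimensional dynamic panels under weak dependence. *Quantitative Economics*, 14:471–510.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*, 173–202. Birkhäuser.

Zhang, A. R., Cai, T. T., and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Annals of Statistics*, 50:53–80.

Zhang, Y., Barigozzi, M., and Cho, H. (2026). Simultaneous inference for high-dimensional factor models. arXiv:2612.33966.

Zhu, Y. (2017). High-dimensional panel data with time heterogeneity: estimation and inference. Working paper, University of California, San Diego.
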